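# Exact importance resampling from finitely many equilibrium samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Monte Carlo Metropolis–Hastings (AMCMH) algorithm uses importance resampling to pass an equilibrium sample from one parameter value to the next. This step is biased, and we ask when it can be made exact. We are given $n$ independent draws from $f$ and a simulator of an ergodic $f$-reversible Markov kernel. We want $k$ independent draws from the law proportional to $wf$, where $w$ lies between known bounds $0<a<b$ and the normalizing constant is unknown. We consider all rules that observe states only through their weights. With no information about mixing, an exact rule exists if and only if $n\ge k+2$ and $n\ge kb/a$. The rule is explicit, and its expected cost is at most a constant, depending on $n$ and $k$, times the unknown relaxation time. With a known uniform mixing bound, an exact rule exists if and only if $n\ge k$. In both cases the critical moment of the running time is $(n-k+1)/2$; in the first case the upper bound assumes a spectral gap.

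## The problem

Consider a model $f(y|\theta)=g(y,\theta)/\kappa(\theta)$ with $\kappa$ intractable. AMCMH (Liang, 2011) needs auxiliary Markov chains that start in equilibrium. After a move from $\theta$ to $\vartheta$, it starts the new chain at a state of the old one, chosen with probability proportional to

$$w(y)=g(y,\vartheta)/g(y,\theta).\tag{1}$$

The intention is that, for small moves, each chain inherits equilibrium from its predecessor. Write $f=f(\cdot|\theta)$ and

$$R=\int w\,df=\kappa(\vartheta)/\kappa(\theta),\qquad f_w(dy)=w(y)f(dy)/R .$$

The resampled state does not have law $f_w$. Even for a batch of $m$ independent draws, its density relative to $f$ is $m\,w(y)\,E[(w(y)+\sum_{j=2}^m w(Y_j))^{-1}]$.

**Can equilibrium be inherited exactly, if the batch length is allowed to be random? How many equilibrium samples does it take, and how small must the move be?**

An *$(n,k)$-rule* starts with $n$ independent draws from $f$, called *seeds*. In one step it chooses a state $y$ generated earlier and draws a new state from a kernel $P(y,\cdot)$. After $T$ steps it returns a list of $k\ge1$ of the generated states. Its decisions may use independent randomness and the weights seen so far, but no other feature of the states. It is *exact* on a class of triples $(f,P,w)$ if, for each of them, $T<\infty$ almost surely and the output has law $f_w^{\otimes k}$.

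Theorems 1 and 3 determine when exact rules exist. Theorems 2, 3 and 4 determine which moments of $T$ can be finite. For example, without knowledge of mixing, three seeds yield one exact sample precisely when $b/a\le3$. Two seeds never do, however close $b/a$ is to one.

*Liang, F. (2011). An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models. Talk at Adap'skiii, January 3.*

## Resampling and Rejection

Importance resampling (Rubin, 1988) becomes exact only in the limit. Rejection sampling is exact but needs an unbounded supply of independent draws, so with $n$ seeds it fails with positive probability. Murdoch and Rosenthal (2000) run chains from exact draws to estimate expectations under the same law. Extra head schemes (Liggett, 2002; Holroyd and Peres, 2005) select an exactly tilted point from a stationary sequence of known law. A critical moment $1/2$ already occurs there.

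*Rubin, D.B. (1988). Bayesian Statistics 3, 395–402.*
*Murdoch, D.J. and Rosenthal, J.S. (2000). Statist. Comput., 10, 237–243.*
*Liggett, T.M. (2002). In and Out of Equilibrium, Birkhäuser, 133–162.*
*Holroyd, A.E. and Peres, Y. (2005). Ann. Probab., 33, 31–52.*

## Perfect Sampling from an Unknown Chain

Asmussen, Glynn and Thorisson (1992) showed that stationarity cannot be detected for general unknown chains. The positive results use additional structure:

- a finite state space of known size (Lovász and Winkler, 1995; Propp and Wilson, 1998);
- a known atom with a known minorization constant (Lee, Doucet and Łatuszyński, 2014);
- a finite space on which probabilities can occasionally be computed by brute force (Göbel et al., 2024).

We replace such structure by a fixed number of seeds. I know of no earlier exact rule or lower bound in this setting.

*Asmussen, S., Glynn, P.W. and Thorisson, H. (1992). ACM TOMACS, 2, 130–157.*
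*Lovász, L. and Winkler, P. (1995). Electron. J. Combin., 2, R15.*
*Propp, J.G. and Wilson, D.B. (1998). J. Algorithms, 27, 170–217.*
*Lee, A., Doucet, A. and Łatuszyński, K. (2014). arXiv:1407.5770.*
*Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapid mixing. arXiv preprint.*

## Bernoulli Factories

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

**(NP)** Let $\varphi$ be real analytic on a closed interval $J\subset(0,1)$, with values in $(0,1)$. A $\varphi(p)$-coin can be produced from independent $p$-coins, and the number of coins used has exponential tails uniformly in $p\in J$.

Several ideas below are borrowed. Combining doubling with concavity comes from Nacu and Peres, and was recast through reverse-time martingales by Łatuszyński et al. (2011). Nacu and Peres also deduce smoothness from running-time moments. Doubling in a random direction is used by Neal (2003). The integral (2) modifies the selection probabilities of order sampling (Rosén, 1997). Theorem 3 uses randomized telescoping as in Rhee and Glynn (2015).

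*Nacu, Ş. and Peres, Y. (2005). Ann. Appl. Probab., 15, 93–115.*
*Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G.O. (2011). Random Struct. Alg., 38, 441–452.*
*Neal, R.M. (2003). Ann. Statist., 31, 705–767.*
*Rosén, B. (1997). J. Statist. Plann. Inference, 62, 135–158.*
*Rhee, C.-H. and Glynn, P.W. (2015). Oper. Res., 63, 1026–1043.*

## Exact Resampling: Algorithm Setting

Throughout, $s=n-k$ and $r=s+1$, and $I$ ranges over the $k$-subsets of $\{1,\dots,n\}$. The algorithm requires $s\ge2$ and $n\ge kb/a$.

- Batch $i$ is a path of the chain that contains seed $i$. Its mean weight is $A_i$, and $A=(A_1,\dots,A_n)$.
- For $x\in(0,\infty)^s$ with second largest coordinate $x_{(2)}$, put

$$\psi(x)=k\int_0^{1/x_{(2)}}t^{k-1}\prod_{i=1}^s(1-tx_i)\,dt.\tag{2}$$

- Put $p_I(A)=\psi(A_{I^c})\prod_{i\in I}A_i$ and $p(A)=\sum_Ip_I(A)$.

For $(n,k)=(3,1)$, formula (2) reads $\psi(x)=(3\min x-\max x)/(6(\min x)^2)$.

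## Exact Resampling: Algorithm

1. Let each batch consist of its seed. Select $I$ with probability $p_I(A)$. If a set is selected, go to step 4.
2. Take the next batch $i$ in cyclic order. Choose one of its two ends by a fair coin, and double its length by running $P$ outward from that end. Update $A$. Let $A'$ and $A''$ be $A$ with $A_i$ replaced by the mean weight of the left half and of the right half.
3. Put $\bar p_I=\{p_I(A')+p_I(A'')\}/2$ and $\bar p=\sum_I\bar p_I$. Select $I$ with probability
$$\frac{p_I(A)-\bar p_I}{1-\bar p},$$
where $0/0=0$. If no set is selected, return to step 2.
4. Independently from each batch $i\in I$, draw one state with probability proportional to $w$. Return these $k$ states.

Step 4 is the resampling step of AMCMH. The other steps decide when to take it and from which batches.

## Assumptions

(A₁) $P$ is $f$-reversible, and its stationary chain is ergodic.

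(A₂) $a\le w\le b$, where $0<a<b$ are known.

(A₃) $\|P(y,\cdot)-P(y',\cdot)\|_{TV}\le1/2$ for all $y,y'$.

Condition (A₃) is used only in Theorems 3 and 4. It represents a known mixing bound, since $P$ may be a power of the basic sampler.

## Validity of the Selection Probabilities

**Lemma 1.** Let $s\ge2$ and $n\ge kb/a$. Then:

(i) $\psi$ is concave in each coordinate separately.

(ii) $\psi\ge0$ on $[a,b]^s$.

(iii) For $A\in[a,b]^n$ and $\delta=\max A/\min A-1$, we have $0\le1-p(A)\le C_{n,k}\,\delta^{r}$.

It follows that each $p_I$ is concave in each coordinate, and that steps 1 and 3 use nonnegative numbers with sum at most one.

**Proof.** (i) Fix $x_2,\dots,x_s$, with largest value $M$ and second largest $M'$, where $M'=0$ if $s=2$. Put $Q(t)=kt^{k-1}\prod_{i\ge2}(1-tx_i)$. The upper limit in (2) is a continuous nonincreasing function $\tau(x_1)$ with values in $[1/M,1/M']$. It equals $1/x_1$ wherever it is not locally constant. Differentiation therefore gives no boundary term:

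$$\partial\psi/\partial x_1=-\int_0^{\tau(x_1)}tQ(t)\,dt.$$

Since $Q\le0$ on $[1/M,1/M']$, this derivative is nonincreasing.

(ii) Let $x_1$ be the largest coordinate. The function $h(t)=\prod_{i\ge2}\{(1-tx_i)_+/(1-ta)\}$ is nonnegative and nonincreasing on $[0,1/a)$. Hence $(1-tx_1)h(t)\ge(1-tb)h(t)\ge(1-tb)h(1/b)$. With $\mathrm B$ the beta function,

$$\psi(x)=k\int_0^{1/a}(1-tx_1)h(t)\,t^{k-1}(1-ta)^{s-1}dt\ \ge\ \frac{k\,h(1/b)\,\mathrm B(k,s)}{a^k}\Big(1-\frac{kb}{na}\Big)\ge0.$$

(iii) For $t>0$, call $i$ *large* if $tA_i>1$. Let $\ell$ be the number of large indices, and put

$$j=k-\ell,\qquad \Lambda=\prod_{i\text{ large}}tA_i,\qquad \sigma=\sum_{i\text{ large}}\Big(1-\frac1{tA_i}\Big).$$

Let $V$ be a sum of independent Bernoulli$(tA_i)$ variables over the other indices, and put $q_u=\Pr(V=u)$. Apart from finitely many $t$, the integral defining $p_I$ includes $t$ exactly when $I^c$ contains at most one large index. Summing over such $I$ gives

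$$p(A)=\int_0^\infty k\Lambda\,(q_j-\sigma q_{j+1})\,\frac{dt}t.$$

Consider $H(t)=\Pr(V>j)+\Lambda q_j$. It is continuous, because $V$ and $j$ both drop by one when an index becomes large. Also $H(0+)=0$, and $H(t)=1$ for $t>1/\min A$. Between the points $1/A_i$, the generating function of $V$ gives

$$t\,q_u'=uq_u-(u+1)q_{u+1}.\tag{3}$$

Thus $tH'=k\Lambda q_j-(j+1)(\Lambda-1)q_{j+1}$, and

$$1-p(A)=\int_0^\infty\{k\Lambda\sigma-(j+1)(\Lambda-1)\}\,q_{j+1}\,\frac{dt}t.$$

The braces vanish if $\ell=0$. If $\ell\ge1$ they are nonnegative, since $j+1\le k$ and $1/\Lambda\ge1-\sigma$. So $p(A)\le1$.

If $\ell=n$, then $j+1<0$. The integrand is therefore supported on $[1/\max A,1/\min A]$, where $|1-tA_i|\le\delta\le n/k-1$ for all $i$. There the braces are $O(\delta)$. The event $V=j+1$ requires exactly $s-1$ failures, so $q_{j+1}=O(\delta^{s-1})$. Finally, $\int dt/t\le\delta$ over this interval. ∎

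## Exactness without a Mixing Bound

**Theorem 1.** An $(n,k)$-rule that is exact for all triples satisfying (A₁) and (A₂) exists if and only if

$$n\ge k+2\quad\text{and}\quad n\ge kb/a.\tag{4}$$

Under (4) the algorithm above is such a rule, and its output is independent of $T$.

**Proof of sufficiency.** Let the batches keep doubling after the output has been chosen. Let $\mathcal B_l=(Y_{i,j})$ be the batches after $l$ doublings, with lengths $m_i$. We view them as ordered paths *without marking the positions of the seeds*.

By reversibility, extending a stationary path at either end gives a stationary path. So $\mathcal B_l$ consists of $n$ independent stationary paths, and it is independent of the coin used in the $l$th doubling. We claim that

$$\Pr\big(I\text{ is selected by stage }l,\text{ with output positions }(j_i)_{i\in I}\mid\mathcal B_l\big)=\psi(A_{I^c})\prod_{i\in I}\frac{w(Y_{i,j_i})}{m_i}.\tag{5}$$

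For $l=0$ this is step 1. Suppose that (5) holds for $l$ and that batch $i$ is doubled next. Given $\mathcal B_l$, the new coin and new states are independent of earlier selections. Given $\mathcal B_{l+1}$, each half of batch $i$ is the old batch with probability $1/2$. Conditional probabilities of earlier selections are therefore the averages of (5) over the two halves. In particular, no selection has been made with conditional probability $1-\bar p$.

If $i\in I$, a given position lies in only one half. Averaging replaces $m_i$ by $2m_i$, and step 3 adds nothing because $p_I$ is linear in $A_i$.

If $i\notin I$, averaging gives $\bar p_I\prod_{h\in I}w(Y_{h,j_h})/(m_hA_h)$. Steps 3 and 4 add the same product multiplied by $p_I(A)-\bar p_I$. This proves (5).

Now sum over positions and use the independence of the batches. For measurable sets $D_1,\dots,D_k$,

$$\Pr(\text{stop by stage }l,\ \text{output}\in D_1\times\dots\times D_k)=\sum_IE\psi(A_{I^c})\prod_{h=1}^k\int_{D_h}w\,df=E\,p(A)\prod_{h=1}^kf_w(D_h).\tag{6}$$

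By ergodicity each $A_i\to R$ in probability, so $E\,p(A)\to1$ by Lemma 1(iii). Equation (6) gives termination, exactness and independence from $T$.

**Proof of necessity.** Fix an exact rule. Let $Q$ be any $f$-reversible kernel on a finite set, possibly reducible. Then

$$\Pr\nolimits_Q(T<\infty,\ \text{output}\in D)\le f_w^{\otimes k}(D).\tag{7}$$

To see this, apply exactness to the ergodic kernel $(1-\epsilon)Q(y,\cdot)+\epsilon f$ and restrict to $T\le t$. Then let $\epsilon\to0$, followed by $t\to\infty$.

First take states $\{0,1\}$, with $w=(a,b)$, $f=(1-u,u)$ and $Q$ the identity. If all seeds equal $0$, the rule behaves as on a one-state space, so it stops and returns zeros. By (7),

$$(1-u)^n\le\Big(\frac{(1-u)a}{(1-u)a+ub}\Big)^k.$$

Comparing derivatives at $u=0$ gives $n\ge kb/a$. In particular $n>k$.

Suppose that $n=k+1$. Take states $\{0,1,2\}$, with $w=(a,b,b)$ and $f=(\frac14,\frac14,\frac12)$. Let $Q$ fix state $2$ and switch between $0$ and $1$ with probability $\eta$. There are two disjoint ways for all outputs to equal $1$.

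- All seeds lie in $\{0,1\}$. Conditionally on this, the rule runs on an ergodic triple. The contribution is $2^{-n}\{b/(a+b)\}^k$.
- One seed equals $2$ and the others equal $1$. Each such arrangement has probability $\frac124^{-k}$. As $\eta\to0$, the rule behaves as on a one-state space of weight $b$. There it stops, and at least one of the $k+1$ seeds has no output among its descendants, itself included. Summing over the arrangements, the contribution is at least $\frac124^{-k}-o(1)$.

Since $f_w(1)=b/(a+3b)$, inequality (7) yields

$$\tfrac12(2a+2b)^{-k}+\tfrac12(4b)^{-k}\le(a+3b)^{-k}.$$

This contradicts the strict convexity of $x^{-k}$. ∎

## Running Time

**Theorem 2.** Assume (A₁), (A₂) and (4). Suppose that the spectrum of $P$ on mean-zero functions lies in $[-1,1-\gamma]$, where $\gamma\in(0,1]$ need not be known. Then the algorithm satisfies

$$\Pr(T>t)\le C_{n,k}\,(\gamma t)^{-r/2}\quad(t>0),\qquad ET\le C_{n,k}/\gamma.$$

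**Proof.** For a stationary batch of length $m$, Hoeffding's inequality for Markov chains (Fan, Jiang and Sun, 2018, Theorem 2.2) gives

$$\Pr(|A_i-R|>u)\le2\exp\{-\gamma mu^2/(b-a)^2\}.$$

When $m$ is a power of two, all batches have length $m$ after $n(m-1)$ steps. By (6), Lemma 1(iii) and $b/a\le n/k$,

$$\Pr\{T>n(m-1)\}=E\{1-p(A)\}\le C\,E\delta^r\le C'(\gamma m)^{-r/2}.$$

The largest such $m$ with $n(m-1)\le t$ exceeds $t/(2n)$, which proves the tail bound. Since $r\ge3$, integration bounds the mean. ∎

*Fan, J., Jiang, B. and Sun, Q. (2018). arXiv:1802.00211.*

## Exactness with a Mixing Bound

**Theorem 3.** Fix any $0<a<b$. An $(n,k)$-rule that is exact for all triples satisfying (A₁)–(A₃) exists if and only if $n\ge k$. In that case it can be chosen so that

$$\Pr(T>t)\le C\,(\log t/t)^{r/2}\qquad(t\ge2),$$

with $C$ depending only on $n,k,a,b$.

We first show how to amplify a small mean. A *sign* is a $\pm1$-valued random variable.

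**Lemma 2.** Let $K\ge1$ be an integer. From independent signs with unknown mean $x$, where $|x|\le1/(10K)$, one can produce a $[-1,1]$-valued variable with mean $Kx/2$. For every $q\ge1$, the number of signs used has $L^q$ norm at most $C_qK^2$.

**Proof.** Add signs until the sum reaches $\pm K$. The sign of the final sum has mean $y=\tanh(K\operatorname{artanh}x)$, and $|y|\le1/8$. Before exit, the squared sum has drift at least $4/5$. The expected exit time from any point is thus at most $2K^2$, and the Markov property bounds all its moments.

We have $Kx=K\tanh(K^{-1}\operatorname{artanh}y)=\sum_{j\ge1}c_jy^j$. This function is analytic and bounded by $2$ on the complex disk $|y|\le1/2$, so $|c_j|\le2^{j+1}$. By (NP) we can produce signs of mean $4y$. Choose $j\ge1$ with probability $2^{-j}$, and return the product of $j$ such signs times $c_j2^{-j-1}$. The mean is $Kx/2$.

The moment bound follows from

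$$\Big\|\sum_{j\le N}X_j\Big\|_q\le\sum_j\|X_j\|_{2q}\Pr(N\ge j)^{1/(2q)}.\qquad∎\tag{8}$$

**Proof of Theorem 3.** For necessity, take $w$ constant, $f$ uniform on $\{\pm1\}$, and $P(y,\cdot)=\frac12\delta_y+\frac12f$. The rule's choices are then independent of the states. Given those choices, two descendants of one seed have positive correlation, and descendants of different seeds have correlation zero. If $k>n$, some two outputs are therefore correlated.

Now let $n\ge k$, and rescale $w$ so that $b=1/2$.

*Step 1: selection weights.* Define

$$\Psi_z(A_{I^c})=k\int_0^{1/z}t^{k-1}\prod_{i\notin I}(1-tA_i)\,dt,\qquad S(A)=\sum_I\Psi_{A_1}(A_{I^c})\prod_{i\in I}A_i .$$

With no large indices, (3) is a polynomial identity in $t$. Summing it over $u\ge k$ and integrating gives

$$1-S(A)=\sum_{|J|<k}\ \prod_{i\in J}\frac{A_i}{A_1}\prod_{i\notin J}\Big(1-\frac{A_i}{A_1}\Big).\tag{9}$$

Put

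$$\phi_I(A)=\Psi_{A_1}(A_{I^c})+\frac{1-S(A)}{\binom nk\prod_{i\in I}A_i}.$$

This Laurent polynomial satisfies $\sum_I\phi_I(A)\prod_{i\in I}A_i=1$ and $\phi_I(z,\dots,z)=z^{-k}/\binom nk$. For two vectors $A,A'$, put

$$\Delta_I=\{\phi_I(A)-\Psi_{A_1}(A_{I^c})\}-\{\phi_I(A')-\Psi_{A_1}(A'_{I^c})\}.$$

Then $\Delta_I$ is a fixed linear combination of terms, each a Laurent monomial times a product of $r$ differences of coordinates of $(A,A')$. For the terms involving $1-S$, this follows from (9). For the remaining term $\Psi_{A_1'}(A'_{I^c})-\Psi_{A_1}(A'_{I^c})$, substitute $t=(1-u)/A_1+u/A_1'$. Each of the $s$ factors $1-tA'_i$ supplies one difference, and $dt$ supplies another.

*Step 2: telescoping.* Put $h_d=P^dw$ and $W_d(y,dy')=P^d(y,dy')w(y')$. By (A₃), the oscillation of $h_d$ is at most $2^{-d}$. Let $Y_i$ be the seeds, draw $Y_i'\sim P(Y_i,\cdot)$ independently, and set $A_i=h_{d+1}(Y_i)$ and $A_i'=h_d(Y_i')$. Define

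$$\mu_d=E\sum_I\phi_I(A')\bigotimes_{i\in I}W_d(Y_i',\cdot).$$

As $d\to\infty$, $\phi_I(A')\to R^{-k}/\binom nk$ uniformly, so $\mu_d\to f_w^{\otimes k}$ in total variation. Since $PW_d=W_{d+1}$, replacing $\phi_I(A')$ by $\phi_I(A)$ gives $\mu_{d+1}$. Both versions have total mass one conditionally on $Y$.

The function $\Psi_{A_1}$ is affine in each argument, so $E[\Psi_{A_1}(A'_{I^c})\mid Y,Y'_I]=\Psi_{A_1}(A_{I^c})$. Hence, for any $M$, the signed measure

$$\nu(Y,\cdot)=E\Big[\sum_I\{\phi_I(A)+M\Delta_I\}\bigotimes_{i\in I}W_d(Y_i',\cdot)\ \Big|\ Y\Big]$$

has total mass one and expectation $\mu_{d+1}+M(\mu_{d+1}-\mu_d)$.

The rule chooses $l\ge0$ with probability $2^{-l-1}$, sets $d=d_0+l$ and $M=2^{l+1}-2$, and draws from $\nu(Y,\cdot)$. Here $|M\Delta_I|\le C2^{-d_0}$. For a sufficiently large constant $d_0$, the numbers $\phi_I(A)+M\Delta_I$ therefore lie in a fixed compact interval of $(0,\infty)$, and $\nu(Y,\cdot)$ is a probability measure. The output law is

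$$\sum_{l\ge0}\{(1-2^{-l-1})\mu_{d_0+l+1}-(1-2^{-l})\mu_{d_0+l}\}=f_w^{\otimes k}.$$

*Step 3: drawing from $\nu$.* Keep $Y$ fixed. Draw $Y'$, a uniform $I$, and $X_i\sim P^d(Y_i',\cdot)$ for $i\in I$. Accept $(X_i)_{i\in I}$ with probability

$$c\,\{\phi_I(A)+M\Delta_I\}\prod_{i\in I}w(X_i),$$

and otherwise repeat. Each trial succeeds with probability $c/\binom nk$, and the accepted value has law $\nu(Y,\cdot)$.

It remains to produce the acceptance coin for a constant $c>0$. A coin for any coordinate of $(A,A')$ costs at most $d+1$ steps: run the chain afresh and toss a $w$-coin at its endpoint. By (NP) and multiplication, we obtain coins for constant multiples of Laurent monomials.

A fair choice between an $x$-coin and a reversed $x'$-coin gives a sign of mean $x-x'$. All the differences in $\Delta_I$ are at most $2^{-d}$ in absolute value. For $d_0\ge5$, Lemma 2 thus applies with $K=\lceil2^{(l+1)/r}\rceil$, and $M\le K^r$.

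Choose one term of $\phi_I+M\Delta_I$ at random and multiply independent estimates of its factors. After scaling, this gives a $[-1,1]$-valued variable with mean $2c(\phi_I+M\Delta_I)$, where $c$ is small and independent of $l$. That variable gives a coin with probability $\frac12+c(\phi_I+M\Delta_I)$. Finally apply (NP) to $p\mapsto p-\frac12$.

By (8), the $L^r$ norm of $T$ given $l$ is at most $C(l+1)4^{l/r}$. Therefore

$$\Pr(T>t)\le\sum_l2^{-l}\min\{1,\ C(l+1)^r4^lt^{-r}\}.$$

Splitting the sum at $2^l=(t/\log t)^{r/2}$ gives the stated bound. ∎

## Optimality of the Exponent

The heavy tail is present even when the kernel happens to produce independent draws.

**Theorem 4.** Let $n\ge k$, and let an $(n,k)$-rule be exact for all triples satisfying (A₁)–(A₃). Run it on any such triple with $P(y,\cdot)\equiv f$ and $w$ not almost surely constant. Then $E\,T^{r/2}=\infty$.

In particular, under (A₁)–(A₃), an exact rule with finite expected cost exists if and only if $n\ge k+2$. The exponent in Theorem 2 cannot be improved either.

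We use the Burkholder–Davis–Gundy inequality for Hilbert-valued martingales starting at zero (Marinelli and Röckner, 2016): for $r\ge1$,

$$E\sup_t\|U_t\|^r\le C_r\,E\Big(\sum_t\|U_t-U_{t-1}\|^2\Big)^{r/2}.\tag{10}$$

**Proof.** Let $N=n+T$ and suppose that $EN^{r/2}<\infty$. Let $F$ be the law of $w$ under $f$. Put $\xi(w)=(w-R)/b$ and $c=R^{-1}\int w\xi\,dF>0$.

*Step 1: hidden labels.* Let $G$ be a finitely supported law on $[-1,1]$ with moments $m_l$ and with $g_0=G(\{0\})>0$. For $\epsilon,\lambda\in[0,\frac12]$, consider states $(v,w)$ with law

$$G(dv)\,\{1+\epsilon v\xi(w)\}F(dw).$$

The kernel keeps the label $v$ with probability $\lambda$, and otherwise redraws it from $G$. It then redraws $w$ given the label. Conditions (A₁)–(A₃) hold. Under the tilted law, the label is zero with probability $g_0/(1+c\epsilon m_1)$.

The generated states form a forest with $n$ roots and nodes $1,\dots,N$, numbered in order of generation. Call an edge *open* if the label was kept along it.

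From now on, expectations refer to $\epsilon=0$. The rule then runs as on the original triple. Given that run, edges are open independently with probability $\lambda$, and open clusters carry independent labels. This description makes sense for every $\lambda\in[0,1]$. The outputs lie in distinct trees almost surely, since otherwise two output labels would be positively correlated for $\lambda=\frac12$ and nondegenerate $G$.

Let $\mathcal E$ be the event that all outputs have label zero. Put $\xi_j=\xi(w_j)$, $\eta_j=v_j\xi_j$, and

$$L(\epsilon)=\prod_{j\le N}(1+\epsilon\eta_j)=\sum_l\epsilon^le_l .$$

This is the likelihood ratio of the stopped experiment. For $\lambda\le\frac12$, termination and exactness give

$$EL(\epsilon)=1,\qquad E[1_{\mathcal E}L(\epsilon)]=g_0^k(1+c\epsilon m_1)^{-k}.\tag{11}$$

*Step 2: the coefficient of order $r$.* Put $Z=\sqrt N+\max_{t\le N}|\sum_{j\le t}\eta_j|$. By (10), $EZ^r<\infty$. For $t\le N$ and complex $|\zeta|\le1/Z$,

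$$\Big|\prod_{j\le t}(1+\zeta\eta_j)\Big|\le\exp\Big(|\zeta|\Big|\sum_{j\le t}\eta_j\Big|+\frac{|\zeta|^2t}2\Big)\le5.$$

The $l$th coefficient of this partial product is therefore at most $5Z^l$ in absolute value. It is a martingale in $t$, so $Ee_l=0$ for $1\le l\le r$.

On $B=\{\epsilon Z\le\frac12\}$, the terms of $L(\epsilon)$ of order above $r$ total at most $10(\epsilon Z)^{r+1}$. On $B^c$, each term of order at most $r$ is $O((\epsilon Z)^r)$. By dominated convergence, for any event $\mathcal F$,

$$E[1_{\mathcal F\cap B}L(\epsilon)]=\sum_{l\le r}\epsilon^lE[1_{\mathcal F}e_l]+o(\epsilon^r).$$

Taking the sure event shows that $E[1_{B^c}L(\epsilon)]=o(\epsilon^r)$. Since $L\ge0$, equation (11) now yields

$$E[1_{\mathcal E}e_r]=g_0^k\binom{-k}r(cm_1)^r.$$

Call a cluster $K$ *free* if it contains no output, and put $S_K=\sum_{j\in K}\xi_j$. Averaging $1_{\mathcal E}e_r$ over the labels gives $g_0^k$ times a polynomial in $m_1,\dots,m_r$ of degree at most $r$. Its coefficient at $m_1^r$ is

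$$\Phi=\sum_{\{K_1,\dots,K_r\}\text{ distinct and free}}S_{K_1}\cdots S_{K_r}.$$

As $G$ varies, $(m_1,\dots,m_r)$ covers an open set. So this coefficient is a fixed linear combination of finitely many values of the polynomial. Writing $E_\lambda$ to show the dependence on $\lambda$, we obtain

$$E_\lambda\Phi=\binom{-k}rc^r\ne0\qquad(0\le\lambda\le\tfrac12).\tag{12}$$

*Step 3: equation (12) holds for all $\lambda<1$.* Define functions on nodes by $x_1=\dots=x_r=\xi$, and let $x_{r+1},\dots,x_{n+1}$ be the indicators of the $k$ outputs. Then

$$r!\,E_\lambda[\Phi\mid\text{run}]=\sum_{j_1,\dots,j_{n+1}}\ \prod_ix_i(j_i)\ \Pr\nolimits_\lambda(j_1,\dots,j_{n+1}\text{ lie in distinct clusters}).\tag{13}$$

By inclusion–exclusion, the probability is a sum over sets of index pairs of terms $\pm\lambda^{\ell}$. Here $\ell$ counts the edges in the union of the paths joining those pairs. A term is absent if one of its pairs lies in different trees. Let $c_d(j_1,\dots,j_{n+1})$ be the coefficient of $\lambda^d$. It is bounded by a constant depending only on $n$.

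Attach an infinite line of ancestors above each root, so that the parent map $\rho$ is everywhere defined. For $i\ne i'$ and $0\le u,u'\le d$, put

$$\chi_{ii'}^{u,u'}=1\{\rho^uj_i=\rho^{u'}j_{i'}\}.$$

The *type* of the pair $(i,i')$ is the least $(u,u')$ for which this indicator is one, or $\infty$ if there is none. The types determine all coincidences among the nodes $\rho^uj_i$ with $u\le d$, and hence they determine $c_d$.

The indicator of type $(u,u')$ is $\chi^{u,u'}_{ii'}-\chi^{u-1,u'-1}_{ii'}$, with the second term omitted if $uu'=0$. The indicator of type $\infty$ is one minus the sum of the others. So $c_d$ is a fixed linear combination of products $\chi$ of these indicators, whose absolute coefficients sum to at most a polynomial in $d$.

Let $\rho^u_*x(j)=\sum_{j':\rho^uj'=j}x(j')$ and $\|x\|_{(d)}=|\sum_jx(j)|+\max_{u\le d}\|\rho^u_*x\|_2$. We claim that each such product satisfies

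$$\Big|\sum_{j_1,\dots,j_{n+1}}\chi\prod_ix_i(j_i)\Big|\le\prod_i\|x_i\|_{(d)}.\tag{14}$$

An index absent from $\chi$ contributes the factor $\sum_jx_i(j)$. For each other index, let $u_i$ be the least exponent with which it occurs. Change variables to $j_i'=\rho^{u_i}j_i$, replacing $x_i$ by $\rho_*^{u_i}x_i$. Take absolute values, and keep for each $i$ just one constraint attaining $u_i$. That constraint says that $j_i'$ is a specified ancestor of $j'_{\sigma(i)}$, possibly the node itself, for some $\sigma(i)\ne i$.

Every component of the map $\sigma$ contains a cycle of length at least two. The nodes on the cycle must coincide, and their common value determines all other nodes of the component. Apply Cauchy–Schwarz to two indices on the cycle, and bound the remaining factors by their suprema. This proves (14).

An output indicator has $\|x\|_{(d)}=2$. The parent of node $j$ is chosen before $\xi_j$ is drawn. Hence $\rho_*^u\xi$ is the value at time $N$ of an $\ell^2$-valued martingale with increments of norm at most one. By (10),

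$$E\|\xi\|_{(d)}^r\le C(d+1)\,EN^{r/2}.$$

The coefficient of $\lambda^d$ in (13) thus has expected absolute value at most a polynomial in $d$. So $E_\lambda\Phi$ is a power series converging on $[0,1)$, and (12) extends to that interval.

*Step 4: the limit $\lambda\to1$.* If all edges are open, there are only $n-k=r-1$ free clusters, and $\Phi=0$. Hence $\Pr_\lambda(\Phi\ne0)\le1-E\lambda^T\to0$.

Let $U_t$ consist of $\sum_{j\le t}\xi_j$ and the cluster sums over the first $t$ nodes, each cluster being indexed by its first node. This is an $\ell^2$-valued martingale with increments of norm at most $\sqrt2$. Newton's identities give $|\Phi|\le C\|U_N\|^r$. Applying (10) to $U_N-U_{N\wedge t}$, we get, for every $t$,

$$|E_\lambda\Phi|\le Ct^r\Pr\nolimits_\lambda(\Phi\ne0)+C\,E(N-t)_+^{r/2}.$$

Let $\lambda\to1$ and then $t\to\infty$. The right side tends to zero, which contradicts the extension of (12). ∎

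*Marinelli, C. and Röckner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. Expo. Math., 34, 1–26.*

## Spatial Autologistic Model

Take spins $y_i=\pm1$ on a finite graph with sites $D$ and edges $\mathsf E$. A change $(\Delta\alpha,\Delta\beta)$ in the parameters has weight

$$w(y)=\exp\Big\{\Delta\alpha\sum_{i\in D}y_i+\Delta\beta\sum_{\{i,j\}\in\mathsf E}y_iy_j\Big\}.$$

The random-scan Gibbs sampler satisfies (A₁) at every parameter value. Suppose that

$$|\Delta\alpha|\,|D|+|\Delta\beta|\,|\mathsf E|\le\tfrac12\log3.\tag{15}$$

By Theorems 1 and 2, three independent exact configurations at the old parameter give one at the new parameter. The expected number of Gibbs updates is at most an absolute constant times $1/\gamma$. No coupling or mixing estimate is needed.

Suppose instead that $\tau$ Gibbs updates are known to give (A₃) along a prescribed sequence of $L\ge2$ moves, each satisfying (15). Theorem 3 with $n=k=1$ carries a single exact configuration along the whole sequence. Truncating each running time at $u$ and applying Markov's inequality shows that the total exceeds $\tau u$ updates with probability at most $CL\sqrt{\log u/u}$. The total cost is therefore $O(\tau L^2\log L)$ in probability.

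## Discussion

- Equilibrium can be inherited exactly. Without a mixing bound, the largest number of independent exact samples obtainable from $n$ seeds is $\min\{n-2,\lfloor na/b\rfloor\}$, when this is positive. With a mixing bound all $n$ can be kept, but finite expected cost still requires giving up two.
- The weight function must be chosen independently of the seeds. AMCMH uses its auxiliary samples to decide the next parameter, so the seeds would have to be kept out of that decision. Our results concern the resampling step and do not make the AMCMH acceptance step exact.
- Condition (15) uses the full range of $w$ and allows moves of order $1/|D|$ on a lattice. This is smaller than the usual posterior scale $|D|^{-1/2}$.
- The impossibility results concern rules that see only weights and must work for a whole class of kernels. They do not restrict methods that use the structure of a particular model, such as monotone coupling from the past.
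- We do not know whether the logarithm in Theorem 3 can be removed.
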